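\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\ICc}{\mathcal{IC}}
\newcommand{\lpnot}{\mathrm{not}\:}
\newcommand{\Update}{\mathsf{Update}}
\newcommand{\Solve}{\mathsf{Solve}}
\DeclareMathOperator{\lfp}{lfp}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\Pre}{Pre}

\begin{document}

\title{Conditional Independence with Feedback, and Fast Computation of
Well-Founded Fixpoints over Small Directed Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}
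\maketitle

\begin{abstract}
Heyninck used an algebraic notion of conditional independence to obtain
fixed-parameter tractability of the well-founded fixpoint. His parameter bounds
both the size and the number of modules, and cyclic dependencies are never
split. We remove these restrictions and make the dependence on the parameter
linear. Consider an approximation operator on a finite product of lattices of
height at most $h$, given with a dependency graph of size $N$ that has balanced
directed separators of size $k$. We compute its well-founded fixpoint
deterministically in $O(h^2kN\log^3N)$ steps, where evaluating one coordinate of
the operator counts as one step. No decomposition has to be supplied. The
parameter $k$ is at most the directed treewidth plus one, and can be taken to be
at most the logarithm of Heyninck's parameter. If only the positive dependencies
have separators of size $k$, then $O(h^2\sqrt{k}\,N^{3/2}\log^2N)$ steps
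suffice. For normal logic programs of size $N$, both bounds hold as running
times, with $h=1$.
\end{abstract}

\section{Introduction}

Conditional independence lets a reasoner handle two parts of a problem
separately once a third part, the pivot, is known. \citet{hey} brought this idea
to approximation fixpoint theory (AFT) \citep{dmt00}, where a knowledge base is
represented by an operator on a lattice. Results at that level hold for logic
programs and for other formalisms with a fixpoint semantics alike.

His main algorithmic result concerns trees of nested independencies over $n$
atoms. Suppose such a tree has at most $c$ leaves, and its leaf lattices have at
most $c$ elements. Then least fixpoints, and with them the well-founded
fixpoint, can be computed in time $O(f(c)\,n)$ \citep[Proposition~9]{hey}. This
leaves room for improvement in three respects. The parameter bounds the whole
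instance, since $n\le 2c\log_2c$. The pivot may not depend on the parts it
separates, so mutually dependent atoms are never separated. Finally, the tree
must be given, and finding one is left open.

Without structural assumptions, the standard method is the alternating fixpoint
\citep{vg93}. It takes time $O(nN)$ on a normal logic program with $n$ atoms and
size $N$, and whether this can be made near-linear is a long-standing question
\citep{bsf,lt}. Dynamic programming over tree decompositions avoids the factor
$n$, but its tables are at least exponential in the width.

We show that, up to logarithmic factors, the factor $n$ can be replaced by the
size $k$ of a balanced directed separator. Our contributions are as follows.

\noindent (1) We prove a decomposition result for the well-founded fixpoint
under a weaker notion of independence, in which the pivot may depend on
everything.

\noindent (2) For approximation operators on finite products of lattices of
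height at most $h$, with a known dependency graph of size $N$, we compute the
well-founded fixpoint in $O(h^2kN\log^3N)$ steps, counting the evaluation of one
coordinate as a step (Theorem~\ref{thm:main}). This includes the cost of finding
the decomposition. A tree as above gives $k\le\log_2c$, while there are programs
with $k\le2$ and $c\ge2^n$.

\noindent (3) In the same model, we obtain $O(h^2\sqrt{k}\,N^{3/2}\log^2N)$
steps when $k$ refers to the positive dependencies only
(Theorem~\ref{thm:pos}).

\noindent (4) We deduce near-linear running time for normal logic programs of
polylogarithmic directed treewidth, and time $O(n^{3/2}\log^3n)$ for B\"uchi
games on $n$ vertices that exclude a fixed minor.

\noindent{\bf Outline of the Paper}: Section~\ref{sec:back} fixes notation.
Section~\ref{sec:ci} defines the weaker independence, and Section~\ref{sec:aft}
relates it to the well-founded fixpoint. The complexity results are in
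Section~\ref{sec:fpt} and their applications in Section~\ref{sec:lp}.
Sections~\ref{sec:rel} and~\ref{sec:concl} discuss earlier work and remaining
questions. The proofs are in the appendix.

\section{Background and Preliminaries}\label{sec:back}

\subsection{Logic Programming}

A normal logic program $\Pc$ is a finite set of rules
$p\leftarrow p_1,\dots,p_r,\lpnot q_1,\dots,\lpnot q_s$. Its size $\|\Pc\|$ is
the number of atoms plus the number of atom occurrences. For sets of atoms
$x,y$, let $\ICc^l_\Pc(x,y)$ consist of the heads of the rules with all $p_j$ in
$x$ and no $q_j$ in $y$. Put
\[
\ICc_\Pc(x,y)=(\ICc^l_\Pc(x,y),\,\ICc^l_\Pc(y,x)),\qquad
IC_\Pc(x)=\ICc^l_\Pc(x,x).
\]
The digraph $G_\Pc$ has an edge from each body atom of a rule to the head of
that rule. Its subgraph $G^+_\Pc$ uses only the unnegated body atoms. Loops are
omitted from both.

\subsection{Lattices and Sub-lattices}

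Throughout, $I$ is a set of $n\ge2$ indices and
$\Lc=\bigotimes_{v\in I}\Lc_v$ is ordered coordinatewise. Each $\Lc_v$ is a
lattice of height at most $h$, where $h\ge1$: its chains have at most $h+1$
elements. Such lattices are complete. Powerset lattices are the case
$\Lc_v=\{0,1\}$, with $h=1$.

For $J\subseteq I$, let $\Lc_J$ be the product over $J$, and let $x_{|J}$ be the
restriction of $x$ to $J$. Pairs are restricted componentwise. For $y\in\Lc$ and
$z\in\Lc_J$, the element $y[z]$ agrees with $z$ on $J$ and with $y$ elsewhere.

\subsection{Approximation Fixpoint Theory}

The information order is given by $(x,y)\le_i(x',y')$ iff $x\le x'$ and
$y'\le y$. Its join is $(x,y)\sqcup_i(x',y')=(x\sqcup x',\,y\sqcap y')$.

AFT has a version on all pairs \citep{dmt00} and a version on consistent pairs
\citep{dmt04}. We treat them together, by setting $\beta(x)=\bot$ in the first
version and $\beta(x)=x$ in the second. The set of admissible pairs is then
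\[
\Dc=\{(x,y)\in\Lc^2\mid \beta(x)\le y\}.
\]
An \emph{approximation operator} is a $\le_i$-monotonic map
$\Oc=(\Oc_l,\Oc_u):\Dc\to\Dc$ with $\Oc_l(x,x)=\Oc_u(x,x)$ for all $x$. An
example on all pairs is $\ICc_\Pc$. An example on consistent pairs is the
\emph{ultimate} operator of $\Pc$, which maps $(x,y)$ to the intersection and
the union of the sets $IC_\Pc(z)$ with $x\subseteq z\subseteq y$.

\begin{fact}[\citealp{dmt00,dmt04}]\label{fact:wf}
Let $(x_0,y_0)=(\bot,\top)$. Let $x_{j+1}$ be the limit of iterating
$\Oc_l(\cdot,y_j)$ from $\bot$, and let $y_{j+1}$ be the least $z\ge\beta(x_j)$
with $\Oc_u(x_j,z)\le z$. This defines a $\le_i$-increasing sequence in $\Dc$.
Its final value is a fixpoint of $\Oc$, and is the $\le_i$-least stable fixpoint
of $\Oc$.
\end{fact}

This final value is the \emph{well-founded fixpoint}, denoted by $w=(x^*,y^*)$.
For $\ICc_\Pc$ it is the well-founded model of \citet{vrs}: the atoms in $x^*$
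are true, and those outside $y^*$ are false. From now on, $\Oc$ is an
approximation operator in either version.

\section{Conditional Independence with Feedback}\label{sec:ci}

Given a partition $I_1,I_2,I_3$ of $I$, \citet{hey} calls $I_1$ and $I_2$
independent given $I_3$ if $\Oc(a)_{|I_j\cup I_3}$ is determined by
$a_{|I_j\cup I_3}$ for $j=1,2$. He remarks that one could drop the condition on
the output at the pivot $I_3$, but keeps it in order to treat fixpoints. We drop
it, and we require independence in one direction only.

\begin{definition}
A \emph{split} of $J\subseteq I$ is a partition $(P;J_1,\dots,J_q)$ of $J$ into
a possibly empty \emph{pivot} $P$ and $q\ge0$ nonempty \emph{blocks}, such that
for every $s$,
\[
\Oc(a)_{|J_s}=\Oc(b)_{|J_s}
\quad\text{whenever $a,b\in\Dc$ differ only on }J_{s+1}\cup\dots\cup J_q.
\]
For a \emph{positive split}, this is required only of $\Oc_u$, and only for
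pairs $a,b$ with the same first component.
\end{definition}

Every split is a positive split. An independence in Heyninck's sense gives the
split $(I_3;I_1,I_2)$. Splits with an empty pivot are stratifications in the
sense of \citet{vgd}. Further splits can be read off from a graph.

\begin{definition}
A loop-free digraph $G$ on $I$ is a \emph{dependency graph} for $\Oc$ if
$\Oc(a)_{|v}$ is determined by the values of $a$ at $v$ and at the in-neighbours
of $v$. A spanning subgraph $G^+$ of $G$ is a \emph{positive dependency graph}
if, for each fixed $x$, the value $\Oc_u(x,y)_{|v}$ is determined by the values
of $y$ at $v$ and at the in-neighbours of $v$ in $G^+$.
\end{definition}

For $\ICc_\Pc$, we may take $G_\Pc$ and $G_\Pc^+$. A \emph{component} of a
digraph always means a strongly connected component. For any $P\subseteq J$, the
components of the induced subgraph $G[J\setminus P]$, in topological order, are
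the blocks of a split of $J$ with pivot $P$. Indeed, no edge leads from a later
block to an earlier one. In the same way, $G^+$ yields positive splits.

\begin{example}\label{ex:chain}
For $r\ge2$, take the rules $q_j\leftarrow\lpnot p_j$ for $1\le j\le r$, and
\[
p_{j+1}\leftarrow\lpnot q_j,\qquad p_j\leftarrow p_j,q_{j+1}
\qquad(1\le j<r).
\]
The well-founded model makes all $p_j$ false and all $q_j$ true. The sequence of
Fact~\ref{fact:wf} needs at least $r$ stages to find this out. The graph $G_\Pc$
is strongly connected, and each of its edges is an actual dependency of the
operator. In every independence in Heyninck's sense, one of the sets
$I_j\cup I_3$ therefore contains all atoms. In contrast, any pair $\{p_j,q_j\}$
is the pivot of a split that separates the smaller indices from the larger ones.
\end{example}

\section{Conditional Independence and AFT}\label{sec:aft}

We now define what it means for reasoning to be finished on a set $J$, while the
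values outside $J$ are held fixed.

\begin{definition}
For $a=(x,y)\in\Dc$ and $J\subseteq I$, let $U_J(a)$ be the least $z\in\Lc_J$
such that
\[
\beta(x)_{|J}\le z\quad\text{and}\quad \Oc_u(x,y[z])_{|J}\le z.
\]
Put $W_J(a)=(\Oc_l(a)_{|J},\,U_J(a))$. The pair $a$ is \emph{$J$-closed} if
$W_J(a)\le_i a_{|J}$.
\end{definition}

The element $U_J(a)$ exists: it is the least fixpoint of the monotonic map
$z\mapsto\beta(x)_{|J}\sqcup\Oc_u(x,y[z])_{|J}$ on the interval above
$\beta(x)_{|J}$. For $\ICc_\Pc$, the first component of $W_J$ applies the rules
with head in $J$, and the second discards the greatest unfounded subset of $J$.

Such local revisions never go beyond the well-founded fixpoint, and closedness
on $I$ certifies that it has been reached.

\begin{proposition}\label{prop:sound}
Let $a\le_i w$. Then:
\begin{enumerate}
\item $W_J(a)\le_i w_{|J}$ for every $J\subseteq I$;
\item if $a$ is $I$-closed, then $a=w$.
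\end{enumerate}
\end{proposition}

When there is feedback into the pivot, it is not enough to treat each block
together with the pivot.

\begin{example}
The program $\{p\leftarrow r;\ q\leftarrow r;\ r\leftarrow p;\ r\leftarrow q\}$
has the split $(\{r\};\{p\},\{q\})$. The pair $(\emptyset,\{p,q,r\})$ is both
$\{p,r\}$-closed and $\{q,r\}$-closed. Yet all three atoms are false in the
well-founded model.
\end{example}

A revision of the whole set is thus still needed. The key point is that, once
the blocks are closed, this revision can give new information only if it gives
new information about the pivot.

\begin{proposition}\label{prop:glue}
Let $(P;J_1,\dots,J_q)$ be a positive split of $J$, and let $a\in\Dc$ be
$J_s$-closed for every $s$. If $W_J(a)_{|P}\le_i a_{|P}$, then $a$ is
$J$-closed.
\end{proposition}

\section{Parametrized Complexity Results}\label{sec:fpt}

The information about a small pivot can increase only a few times. We use this
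to bound the number of revisions of large sets.

\subsection{Cost Model and Parameter}

The input consists of a dependency graph $G$ and access to $\Oc$. An
\emph{evaluation} returns $\Oc(a)_{|v}$, for one index $v$ and a pair $a\in\Dc$
stored in memory. A \emph{step} is an evaluation, a lattice operation or
comparison in a single $\Lc_v$, or an ordinary instruction on words of
logarithmic length. We put
\[
\sigma(v)=1+\mathrm{indeg}_G(v),\qquad
\sigma(J)=\sum_{v\in J}\sigma(v),\qquad N=\sigma(I).
\]
Thus $N$ is the number of vertices and edges of $G$.

\begin{lemma}\label{lem:cost}
$W_J(a)$ can be computed in $O(h\,\sigma(J))$ steps.
\end{lemma}

\begin{definition}
The \emph{separator number} $\sep(G)$ of a digraph $G$ is the least $k\ge1$ with
the following property. For any nonnegative vertex weights, one can delete at
most $k$ vertices so that each remaining component has at most half of the
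original total weight.
\end{definition}

The separator number does not increase on passing to a subgraph, since the
missing vertices can be given weight zero. It is bounded by several familiar
parameters.

\begin{fact}\label{fact:sep}
For a digraph $G$ on $n$ vertices, $\sep(G)$ is at most:
\begin{enumerate}
\item the number of vertices of a largest component;
\item the treewidth of the underlying undirected graph, plus one;
\item $t^{3/2}\sqrt n$, if that undirected graph has no $K_t$ minor;
\item the directed treewidth of $G$, plus one.
\end{enumerate}
Moreover, $\sep(G_\Pc)$ is at most one more than the treewidth of the incidence
graph of $\Pc$, which joins each rule to its atoms.
\end{fact}

\subsection{Split Trees}

\begin{definition}
A \emph{split tree} is a rooted ordered tree whose nodes $t$ carry sets
$P_t\subseteq J_t\subseteq I$, subject to two conditions. The root has $J_t=I$.
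If $t$ has children $t_1,\dots,t_q$, where $q\ge0$, then
$(P_t;J_{t_1},\dots,J_{t_q})$ is a split of $J_t$. The \emph{depth} of the tree
is the largest number of nodes on a branch. Its \emph{load} is the largest sum
of the sizes $|P_t|$ along a branch.
\end{definition}

Our algorithm maintains a single pair $a$, which starts at $(\bot,\top)$ and is
never reset. For $P\subseteq J$, the operation $\Update(J,P)$ replaces $a_{|P}$
by $a_{|P}\sqcup_i W_J(a)_{|P}$. The algorithm calls the following procedure at
the root.

\begin{quote}
$\Solve(t)$:
\begin{enumerate}
\item Call $\Solve$ on the children of $t$, from left to right.
\item Perform $\Update(J_t,P_t)$. If this update changed $a$, go back to~1.
Otherwise return.
\end{enumerate}
\end{quote}

Although the loops are nested, their iteration counts add up along a branch
instead of multiplying.

\begin{proposition}\label{prop:tree}
Given a split tree of depth $d$ and load $\ell$, the algorithm computes $w$ in
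$O(h^2\ell dN)$ steps.
\end{proposition}

We can now compare with the conditional independence trees (CITs) of
\citet{hey}. A node of a CIT carries an independence
$\langle I_1,I_2,I_3\rangle$, and its two children decompose $I_1\cup I_3$ and
$I_2\cup I_3$ further. We call these two sets at a leaf its \emph{modules}. Over
a powerset lattice, the CIT-size $c$ is the maximum of the number of leaves and
$2^m$, where $m$ is the size of a largest module.

\begin{corollary}\label{cor:cit}
Over a powerset lattice, a CIT for $\Oc$ with modules of size at most $m$
determines a dependency graph with $N\le mn$ and $\sep(G)\le m$. Given that
graph, $w$ can be computed in $O(m^2n)$ steps, whatever the number of leaves.
For a monotonic operator with such a CIT, the same bound holds for computing the
least fixpoint, and for deciding whether an atom belongs to some, or to every,
fixpoint.
\end{corollary}

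This recovers Propositions~9 and~10 of \citet{hey}, with $O(n\log^2c)$ steps. It
needs only a tree of depth two. Deeper trees also handle large components, and
we show next how to find them.

\subsection{Finding and Using a Split Tree}

The following lemma combines standard techniques, credited in
Section~\ref{sec:rel}. We prove it in full because we need a deterministic
version for digraphs whose running time is linear in $k$.

\begin{lemma}\label{lem:sep}
Let $H$ be a digraph with $\nu$ vertices, $e$ edges and positive integer vertex
weights whose total $M$ fits in a word. Let $k=\sep(H)$. Without knowing $k$,
one can find, deterministically and in time $O(k(\nu+e)\log 2\nu)$, a set $X$ of
$O(k\log2\nu)$ vertices such that every component of $H-X$ has weight at most
$7M/8$.
\end{lemma}

Applying the lemma recursively gives a split tree of depth $O(\log N)$ and load
$O(k\log^2N)$. This leads to our main result.

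\begin{theorem}\label{thm:main}
Let $\Oc$ be an approximation operator, on all pairs or on consistent pairs,
over a finite product of lattices of height at most $h$. Given a dependency
graph $G$ for $\Oc$ of size $N$, the well-founded fixpoint of $\Oc$ can be
computed deterministically in
\[
O(h^2\,k\,N\log^3N)\ \text{steps},\qquad\text{where }k=\sep(G).
\]
Neither $k$ nor a decomposition of $G$ has to be supplied.
\end{theorem}

Proposition~\ref{prop:glue} needs only a positive split. With a different
schedule of updates, we can therefore allow arbitrary negative dependencies.

\begin{theorem}\label{thm:pos}
In the setting of Theorem~\ref{thm:main}, let a positive dependency graph
$G^+\subseteq G$ be given as well. Then the well-founded fixpoint can be
computed deterministically in
\[
O(h^2\sqrt{k^+}\,N^{3/2}\log^2N)\ \text{steps},\qquad
\text{where }k^+=\sep(G^+).
\]
\end{theorem}

\section{Application to Logic Programs}\label{sec:lp}

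For a normal logic program, $W_J$ can be computed in time linear in the rules
with head in $J$. Evaluations then no longer need to be counted at unit cost.

\begin{corollary}\label{cor:lp}
Let $\Pc$ be a normal logic program, and put $N=\|\Pc\|$, $k=\sep(G_\Pc)$ and
$k^+=\sep(G_\Pc^+)$. From $\Pc$ alone, its well-founded model can be computed
deterministically in time
\[
O\bigl(\min\{\,kN\log^3N,\ \sqrt{k^+}\,N^{3/2}\log^2N\,\}\bigr).
\]
Its ultimate well-founded model can be computed with $O(kN\log^3N)$
satisfiability tests, each concerning the rule bodies of a single atom.
\end{corollary}

By Fact~\ref{fact:sep}, the running time is near-linear whenever $G_\Pc$ has
polylogarithmic directed treewidth. It is $O(\sqrt n\,N\log^3N)$ when $G_\Pc$
excludes a fixed minor. For programs of polynomial size, it improves on $O(nN)$
by a polynomial factor whenever $k\le n^{1-\varepsilon}$ for a fixed
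$\varepsilon>0$. There is no restriction on the number or the shape of the rules
for an atom.

The result also applies to a closely related problem in verification. A
\emph{B\"uchi game} is played on a digraph $A$ in which every vertex has a
successor and belongs to one of two players. The owner of the current vertex
chooses the next one. Player~0 wins if a given set $B$ is visited infinitely
often. For $n$ vertices, the best general bound known to us is $O(n^2)$
\citep{ch}, even for sparse graphs.

\begin{corollary}\label{cor:buchi}
The winning region of a B\"uchi game on a digraph $A$ with $n$ vertices and $e$
edges can be computed deterministically in time $O(\sep(A)\,e\log^3n)$. This is
$O(n^{3/2}\log^3n)$ if $A$ excludes a fixed minor, and in particular if $A$ is
planar.
\end{corollary}

\section{Related Work}\label{sec:rel}

The closest work is that of \citet{hey}, from which we take the operator-based
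view of independence and the use of nested pivots. Our splits combine the
weakening that he suggests with the stratifications of \citet{vgd}. Neither his
independencies nor stratifications divide a set of mutually dependent atoms.

The operator $W_J$ is a local form of the operator of \citet{vrs}.
Proposition~\ref{prop:sound} corresponds to the correctness of the well-founded
inductions of \citet{dv}. For logic programs, Proposition~\ref{prop:glue}
reflects the known fact that unfounded sets can be sought component by component
\citep{lrs}. Here that fact is extended to lattices, and is used after a pivot
has been removed in order to count revisions.

The algorithms of \citet{bsf} and \citet{lt} improve on the alternating fixpoint
for restricted programs. Their worst-case bounds remain quadratic for programs
of size linear in the number of atoms. Dynamic programming on tree
decompositions has been developed for answer sets \citep{fhmw} and for fixpoint
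games \citep{obd}, with at least exponential dependence on the undirected width.
Our bounds are fully polynomial in the sense of \citet{fomin}.

The schedule of $\Solve$ and its additive iteration count follow the recursive
strategy of \citet{bou} for a single least fixpoint. Separator hierarchies were
used by \citet{lac} to maintain components under edge deletions. \citet{cl} used
them to obtain time $O(ke\log n)$ for end components and almost-sure
reachability in Markov decision processes of treewidth $k$. Those algorithms
rest on graph reachability, whereas ours uses only monotonicity. We know of no
earlier bound of this form for the well-founded semantics or for two-player
B\"uchi games.

Lemma~\ref{lem:sep} uses region growing \citep{lr}, multiplicative updates of
lengths \citep{gk}, and interleaved forward and backward searches \citep{chilp}.
We claim no novelty for these techniques.

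\section{Conclusion}\label{sec:concl}

The well-founded fixpoint can be decomposed even when the pivot depends on the
parts it separates. For lattices of bounded height and a known dependency graph,
the resulting number of steps is linear in the separator number and near-linear
in the size of the graph.

Corollary~\ref{cor:lp} has no analogue for stable models unless
$\mathsf{P}=\mathsf{NP}$, since their existence is $\mathsf{NP}$-hard for
dependency graphs of treewidth two \citep{fs}. We do not show that the factor
$k$ is necessary, and we do not obtain a subquadratic algorithm for all
programs. It also remains to be seen whether $N^{3/2}$ in
Theorem~\ref{thm:pos} can be made near-linear while the dependence on $k^+$
stays polynomial.

\appendix

\section{Proofs for Section~\ref{sec:aft}}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
Write $a=(x,y)$, so that $x\le x^*$ and $y^*\le y$. Then
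$\beta(x)\le\beta(x^*)\le y^*\le y$, and hence $a\in\Dc$.

\emph{Item 1.} By monotonicity, $\Oc_l(a)\le\Oc_l(w)=x^*$. Put $y'=y[U_J(a)]$.
It remains to show $y^*\le y'$. By the definition of $U_J$,
\begin{equation}\label{eq:pre}
\beta(x)\le y'\qquad\text{and}\qquad\Oc_u(x,y')_{|J}\le y'_{|J}.
\end{equation}

We first show $\beta(x^*)\le y'$. This is trivial in the version on all pairs.
In the consistent version, $x^*$ is the limit of the increasing sequence
$b_0=\bot$, $b_{r+1}=\Oc_l(b_r,y^*)$. Suppose $b_r\le y'$, and put
$b=x\sqcup b_r$. Then $x\le b\le y'$ and $b_r\le b\le x^*\le y^*$. Consequently,
\[
b_{r+1}=\Oc_l(b_r,y^*)\le\Oc_l(b,b)=\Oc_u(b,b)\le\Oc_u(x,y').
\]
By \eqref{eq:pre}, this gives $b_{r+1}\le y'$ on $J$. Outside $J$ we have
$b_{r+1}\le x^*\le y^*\le y=y'$. By induction, $x^*\le y'$.

In both versions, therefore, $z=y'\sqcap y^*$ satisfies $\beta(x^*)\le z$. By
monotonicity,
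\[
\Oc_u(x^*,z)\le\Oc_u(x^*,y^*)=y^*
\qquad\text{and}\qquad
\Oc_u(x^*,z)\le\Oc_u(x,y').
\]
On $J$, these inequalities and \eqref{eq:pre} give $\Oc_u(x^*,z)\le z$. Outside
$J$, the first inequality suffices, because $z=y^*$ there. By
Fact~\ref{fact:wf}, $y^*$ is the least element above $\beta(x^*)$ with this
property. Hence $y^*\le z\le y'$.

\emph{Item 2.} We show by induction that $(x_j,y_j)\le_i a$ for the sequence of
Fact~\ref{fact:wf}. The case $j=0$ is clear. Assume the claim for $j$. If
$b\le x$, then $\Oc_l(b,y_j)\le\Oc_l(a)\le x$. All iterates of
$\Oc_l(\cdot,y_j)$ from $\bot$ thus lie below $x$, and so $x_{j+1}\le x$. Next,
$\beta(x)\le y^*\le y_{j+1}$ and
\[
\Oc_u(x,y_{j+1})\le\Oc_u(x_j,y_{j+1})\le y_{j+1}.
\]
Hence $U_I(a)\le y_{j+1}$. Closedness gives $y\le U_I(a)$, which completes the
induction. Thus $w\le_i a$, and so $a=w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:glue}]
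Write $a=(x,y)$ and $z=U_J(a)$. The inequality $\Oc_l(a)\le x$ holds on $P$ and
on every block, so it holds on $J$. By assumption, $y\le z$ on $P$. We show
$y\le z$ on $J_s$ by induction on $s$.

Put $K=P\cup J_1\cup\dots\cup J_s$. The assumption on $P$ and the induction
hypothesis give $y[z_{|J_s}]\le y[z_{|K}]$. The elements $y[z_{|K}]$ and $y[z]$
differ only on blocks after $J_s$. All three elements lie above $\beta(x)$. By
monotonicity and the definition of a positive split,
\[
\Oc_u(x,y[z_{|J_s}])_{|J_s}
\le\Oc_u(x,y[z_{|K}])_{|J_s}
=\Oc_u(x,y[z])_{|J_s}
\le z_{|J_s}.
\]
Also $\beta(x)_{|J_s}\le z_{|J_s}$, so $U_{J_s}(a)\le z_{|J_s}$. Since $a$ is
$J_s$-closed, $y_{|J_s}\le U_{J_s}(a)$. This completes the induction.
\end{proof}

\section{Proofs for Section~\ref{sec:fpt}}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
The first component takes $|J|$ evaluations. For the second, build $G[J]$ from
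the lists of in-neighbours, in time $O(\sigma(J))$. Start with
$z=\beta(x)_{|J}$ and a queue containing all of $J$. When $v$ is taken from the
queue, replace $z_{|v}$ by $z_{|v}\sqcup\Oc_u(x,y[z])_{|v}$. If this changes
$z$, enqueue $v$ and its out-neighbours in $J$. The argument $y[z]$ is kept by
overwriting $y$ on $J$ and restoring it afterwards.

By monotonicity, $z\le U_J(a)$ throughout. When the queue is empty,
$\Oc_u(x,y[z])_{|J}\le z$, so $z=U_J(a)$. Each coordinate of $z$ changes at most
$h$ times. Hence $v$ is enqueued at most $1+h\sigma(v)$ times.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:sep}]
For item 1, delete a heaviest component. Items 2 and 3 are the weighted
separator bounds for graphs of bounded treewidth \citep{rs} and for graphs with
an excluded minor \citep{ast}. They bound even the weight of each connected
component of the undirected graph by half of the total.

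For item 4, suppose that some weighting admits no separator of size at most $k$.
Assign to each set $X$ with $|X|\le k$ the unique component of $G-X$ that has
more than half of the weight. Enlarging $X$ can only shrink this component. Such
an assignment is called a haven of order $k+1$, and it forces directed treewidth
at least $k$ \citep{jrst}. This is impossible when $k$ is the directed treewidth
plus one.

For the last claim, give the rules weight zero, and take an undirected separator
of the incidence graph as in item 2. Replace each rule in it by its head. An
edge of $G_\Pc$ between two remaining atoms comes from a rule outside the
original separator. Each remaining component of $G_\Pc$ therefore lies in one
connected component left by the original separator.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
The pair $a$ only increases in $\le_i$. By Proposition~\ref{prop:sound}(1), it
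always satisfies $a\le_i w$, and so it stays in $\Dc$.

\emph{Cost.} Call one execution of lines 1 and 2 a \emph{round}. Let $R(t)$ be
the number of rounds at $t$ during the whole run. Every round at $t$ either ends
a call of $\Solve(t)$ or strictly increases $a_{|P_t}$. The latter happens at
most $2h|P_t|$ times in the whole run. The root is called once, and any other
node is called once per round of its parent. Therefore
\[
R(t)\le R(\mathrm{parent}(t))+2h|P_t|,
\]
where the first term is read as $1$ at the root. It follows that
$R(t)\le1+2h\ell$ for all $t$.

Apart from the recursive calls, a round at $t$ costs $O(h\sigma(J_t))$ steps by
Lemma~\ref{lem:cost}. The sets $J_t$ on one level of the tree are disjoint, so
$\sum_t\sigma(J_t)\le dN$. The total is $O(h^2\ell dN)$.

\emph{Correctness.} The call $\Solve(t)$ changes $a$ only on $J_t$. We show, by
induction from the leaves, that it returns with $a$ being $J_t$-closed. Consider
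its last round. After the call on a child $t_s$, the pair is $J_{t_s}$-closed.
The remaining calls change only later blocks. By the definition of a split, they
change neither $W_{J_{t_s}}(a)$ nor $a_{|J_{t_s}}$. After line 1, the pair is
thus closed on every block. The final update changes nothing, which means that
$W_{J_t}(a)_{|P_t}\le_i a_{|P_t}$. By Proposition~\ref{prop:glue}, $a$ is
$J_t$-closed. At the root, Proposition~\ref{prop:sound}(2) gives $a=w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cit}]
By induction down the CIT, the modules cover $I$, and $\Oc(a)_{|K}$ is
determined by $a_{|K}$ for each module $K$. Let $K(v)$ be the intersection of
the modules that contain $v$. The domain $\Dc$ is a product over $I$. If a
function on a product is determined by each of two sets of coordinates, then it
is determined by their intersection. Hence the edges $(u,v)$ with
$u\in K(v)\setminus\{v\}$ form a dependency graph $G$, and $N\le mn$.

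If $u\in K(v)$, then $K(u)\subseteq K(v)$. The component of $v$ therefore lies
in $K(v)$, and $\sep(G)\le m$ by Fact~\ref{fact:sep}. Take the split tree whose
root has an empty pivot and whose leaves are the components in topological
order. It has depth $2$ and load at most $m$, so Proposition~\ref{prop:tree}
gives $O(m^2n)$ steps.

For a monotonic operator $O$, the map $(x,y)\mapsto(O(x),O(y))$ on all pairs has
the same CIT, and its well-founded fixpoint is $(\lfp O,\lfp O)$. Reversing the
order gives the greatest fixpoint. An atom belongs to every fixpoint iff it
belongs to the least one, and to some fixpoint iff it belongs to the greatest
one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Write $\mu$ for the weights. If some vertex has weight at least $M/8$, return
that vertex. Otherwise, try the guesses $g=1,2,4,\dots$ for $k$. Given $g$, put
\[
\varepsilon=\frac{100g\log_2(2\nu)}{\nu},\qquad
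R=\Bigl\lfloor\frac{\nu}{100g}\Bigr\rfloor,\qquad Q=1000g.
\]
If $\varepsilon>1$, return all vertices; there are fewer than $100g\log_2(2\nu)$
of them. Otherwise, give each vertex the integer \emph{price} $\pi(v)=Q$, and
run up to $\lfloor50g\ln\nu\rfloor+1$ trials as described below. Each trial
takes time $O(\nu+e)$. It either returns a suitable set of at most
$200g\log_2(2\nu)$ vertices, or fails and updates the prices. We will show that
some trial succeeds if $g\ge k$. The last guess is then below $2k$, and summing
over the guesses proves the lemma.

\emph{A trial.} Put $\Pi=\sum_v\pi(v)$ and
$\lambda(v)=\lceil\nu\pi(v)/\Pi\rceil$. Form $H'$ by replacing each vertex $v$
with a directed path of copies $v^1,\dots,v^{\lambda(v)}$, and each edge $(u,v)$
with $(u^{\lambda(u)},v^1)$. Then $H'$ has at most $2\nu$ vertices. Give $v^1$
the weight $\mu(v)$, and give the other copies weight zero.

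While vertices of $H'$ remain, choose one of them, $r$. Run a forward and a
backward breadth-first search from $r$ in the remaining graph, alternating
single instructions between the two. For either search, let $B_j$ be the set of
vertices within distance $j$. The search stops at the first $j\ge0$ with
$|B_{j+1}|\le(1+\varepsilon)|B_j|$. We call $B_j$ its \emph{ball} and
$B_{j+1}\setminus B_j$ its \emph{rim}. We have $j\le R$, since otherwise
\[
|B_{R+1}|>(1+\varepsilon)^{R+1}\ge2^{\varepsilon(R+1)}\ge2\nu.
\]
As soon as one search stops with a ball of weight at most $7M/8$, abandon the
other search. Delete this ball and its rim, and choose a new $r$. If both
searches stop with heavier balls, the trial \emph{fails}.

A search scans only the adjacency lists of the vertices in its ball. Because the
searches alternate, the work spent on a deletion is proportional to the size of
the deleted ball and its adjacency lists. The trial therefore takes time
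$O(\nu+e)$, including a possible final pair of failing searches.

\emph{Success.} Suppose that all vertices get deleted. Let $X'$ be the union of
the deleted rims, and return the set $X$ of vertices with a copy in $X'$. The
deleted balls are disjoint, so
$|X|\le|X'|\le2\nu\varepsilon=200g\log_2(2\nu)$.

Consider a component of $H'-X'$ and the first deleted ball that it meets. The
whole component was still present when this ball was grown. At that time, either
all edges leaving the ball ended in its rim, or all edges entering it started in
its rim. So the component lies inside the ball, and its weight is at most
$7M/8$. For each component $C$ of $H-X$, the copies $v^1$ with $v\in C$ lie in a
single component of $H'-X'$. Thus $\mu(C)\le7M/8$.

\emph{Failure.} Let the last root $r$ be a copy of the vertex $\rho$. Let $Z$
consist of the vertices $u\ne\rho$ for which $u^1$ lies in both balls. The
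intersection of the balls has weight above $3M/4$, and $\mu(\rho)<M/8$. Hence
$\mu(Z)>5M/8$.

For $u\in Z$, the two search trees give a path from $r$ to $u^1$ and a path
back. Together they form a closed walk $C_u$ of positive length at most $2R$. If
$C_u$ contains one copy of a vertex, then it contains all of its copies. Let
$\chi_u(v)\in\{0,1,2\}$ count how many of the two paths contain $v^1$, and put
\[
f(v)=\frac1{2M}\sum_{u\in Z}\mu(u)\chi_u(v)\in[0,1].
\]
All these values are obtained in linear time from subtree sums in the two search
trees. Replace each price $\pi(v)$ by $\lfloor\pi(v)(1+f(v))\rfloor$. Prices
never decrease.

Each $C_u$ has at most $2R$ vertices, so $\sum_v\lambda(v)\chi_u(v)\le4R$. It
follows that $\sum_v\lambda(v)f(v)\le2R$. Since $\pi(v)\le\lambda(v)\Pi/\nu$,
the total price grows by at most $2R\Pi/\nu\le\Pi/(50g)$. After $T$ failures,
therefore,
\begin{equation}\label{eq:price}
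\Pi/Q\le\nu\exp\bigl(T/(50g)\bigr).
\end{equation}
In particular, the prices stay polynomial in $\nu$ during the allowed trials.

\emph{The number of failures.} Suppose $g\ge k$. Fix a set $S$ of at most $g$
vertices such that every component of $H-S$ has weight at most $M/2$. Consider a
failed trial. If $C_u$ avoids all copies of vertices of $S$, then $u$ and $\rho$
lie in the same component of $H-S$. Such vertices $u$ have total weight at most
$M/2$. The other vertices of $Z$ have total weight above $M/8$, and each of them
has $\chi_u(v)\ge1$ for some $v\in S$. Hence $\sum_{v\in S}f(v)\ge1/16$.

We have $1+f\ge2^f$ for $f\in[0,1]$, and rounding down multiplies a price by at
least $1-1/Q$. Each failure thus multiplies $\prod_{v\in S}(\pi(v)/Q)$ by at
least
\[
2^{1/16}(1-1/Q)^g\ge0.999\cdot2^{1/16}>\exp(0.04).
\]
This product starts at $1$ and never exceeds $(\Pi/Q)^g$. By \eqref{eq:price},
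after $T$ failures we have $0.04\,T\le g\ln\nu+0.02\,T$. Thus $T\le50g\ln\nu$,
and one of the allowed trials succeeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Build a split tree from the root downwards. At a node $t$, apply
Lemma~\ref{lem:sep} to $G[J_t]$ with the weights $\sigma$, and let $P_t$ be the
resulting set. The children of $t$ are the components of $G[J_t\setminus P_t]$,
in topological order. They are found in linear time.

Each child has at most $7/8$ of the weight of its parent, so the depth is
$O(\log N)$. Since $\sep(G[J_t])\le k$, each pivot has $O(k\log N)$ elements.
The load is therefore $O(k\log^2N)$. Node $t$ takes time
$O(k\sigma(J_t)\log N)$, so the whole construction takes time $O(kN\log^2N)$.
Proposition~\ref{prop:tree} now gives $w$ in $O(h^2kN\log^3N)$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Build the tree of the previous proof for $G^+$, still with the weights $\sigma$
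that come from $G$. This takes time $O(k^+N\log^2N)$. Let $\kappa=O(k^+\log N)$
be the size of its largest pivot, and put $r=\sqrt{\kappa N}$.

\emph{A positive split.} Call a node $t$ \emph{heavy} if $\sigma(J_t)>r$. For
$j\ge0$, consider the nodes whose weight lies in
$(r(8/7)^j,\,r(8/7)^{j+1}]$. None of them is a proper ancestor of another, so
their sets are disjoint, and there are at most $(7/8)^jN/r$ of them. Summing
over $j$ gives at most $8N/r$ heavy nodes. The union $P$ of their pivots thus
satisfies $|P|\le8\kappa N/r=8r$.

Let $J_1,\dots,J_q$ be the sets of the topmost nodes that are not heavy, from
left to right. They partition $I\setminus P$. Any two of them lie below
different children of their lowest common ancestor. Hence no edge of $G^+$ leads
from a later set to an earlier one. So $(P;J_1,\dots,J_q)$ is a positive split,
and $\sigma(J_s)\le r$ for every $s$.

\emph{The algorithm.} Start with $a=(\bot,\top)$ and with all blocks marked.
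Repeat the following. If some block $J_s$ is marked, unmark it and perform
$\Update(J_s,J_s)$. Otherwise perform $\Update(I,P)$, and stop if this changes
nothing. Whenever an update changes a coordinate $v$, mark every block that
contains $v$ or an out-neighbour of $v$ in $G$.

Between updates, the pair $a$ is closed on every unmarked block. Indeed, the
last update of that block changed nothing, and no coordinate that it reads has
changed since. At termination, Proposition~\ref{prop:glue} shows that $a$ is
$I$-closed. Proposition~\ref{prop:sound} gives $a\le_i w$ throughout, and hence
$a=w$ at the end.

\emph{Cost.} Each coordinate changes at most $2h$ times, so marking costs
$O(hN)$ in total. At most $\sigma(J_s)$ coordinates can cause $J_s$ to be
marked, so this block is updated at most $1+2h\sigma(J_s)$ times. By
Lemma~\ref{lem:cost}, the block updates together cost
\[
O\Bigl(h^2\sum_s\sigma(J_s)^2\Bigr)=O(h^2rN).
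\]
There are at most $1+2h|P|$ calls of $\Update(I,P)$, each costing $O(hN)$. These
also total $O(h^2rN)$. Including the construction of the tree, the number of
steps is
\[
O\bigl(h^2N^{3/2}\sqrt{k^+\log N}+k^+N\log^2N\bigr).
\]
As $k^+\le N$, this is within the stated bound.
\end{proof}

\section{Proofs for Section~\ref{sec:lp}}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
The proofs of Proposition~\ref{prop:tree} and of both theorems use only two
properties of the integer weights $\sigma$: that
$\sigma(v)\ge1+\mathrm{indeg}_G(v)$, and that $W_J$ costs $O(h\sigma(J))$. Let
$\sigma(p)$ now be one plus the number of atom occurrences in the rules with
head $p$. Then $\sigma(I)=\|\Pc\|$, and the first property holds.

For the second, let $a=(x,y)$ and consider the rules with head in $J$. One scan
of them gives $\ICc_\Pc^l(a)_{|J}$. To obtain $U_J(a)$, discard each rule that
has a negated atom in $x$, or an unnegated body atom outside $J\cup y$. From the
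other rules, erase the negative literals and the body atoms outside $J$. Then
$U_J(a)$ is the least model of the resulting positive program, which can be
computed in linear time \citep{dg}. So $W_J$ takes time $O(\sigma(J))$, and both
theorems hold as running times. Running the two algorithms in alternation gives
the minimum.

The graph $G_\Pc$ is also a dependency graph for the ultimate operator. Let
$\varphi_p$ be the disjunction of the bodies of the rules for $p$. An evaluation
at $p$ asks whether $\varphi_p$ is valid, and whether it is satisfiable, after
the atoms in $x$ are set to true and those outside $y$ to false. These are two
satisfiability tests. The claim follows from Theorem~\ref{thm:main} for
consistent pairs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:buchi}]
Let $\Pre(X)$ consist of the vertices of Player~0 with some successor in $X$,
and the vertices of Player~1 with all successors in $X$. The winning region of
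Player~0 is the greatest fixpoint of
\[
F(Y)=\lfp\bigl(X\mapsto(B\cap\Pre(Y))\cup(\Pre(X)\setminus B)\bigr);
\]
this is the case of two priorities in \citet{ej}.

For each vertex $v$, introduce atoms $p_v,q_v$ and the rule
$q_v\leftarrow\lpnot p_v$. To each edge $(v,u)$, associate the literal
$\lpnot q_u$ if $v\in B$, and the literal $p_u$ otherwise. If $v$ belongs to
Player~0, add one rule with head $p_v$ for each outgoing edge, with the literal
of that edge as its body. If $v$ belongs to Player~1, add one rule with head
$p_v$ whose body consists of the literals of all outgoing edges. The resulting
program $\Pc$ has size $O(e)$.

In the sequence of Fact~\ref{fact:wf}, put $Y_j=\{v\mid p_v\in y_j\}$. Then
$q_v\in x_{j+1}$ iff $v\notin Y_j$, and hence $Y_{j+2}=F(Y_j)$. As $Y_0$
contains all vertices, $\{v\mid p_v\in y^*\}$ is the greatest fixpoint of $F$.

Mapping $p_v$ and $q_v$ to $v$ sends each edge of $G_\Pc$ to a reversed edge of
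$A$ or to a single vertex. Given weights on the atoms, give $v$ the sum of the
weights of $p_v$ and $q_v$, and choose a separator $S$ of $A$ for these weights.
After $p_v$ and $q_v$ are deleted for all $v\in S$, every component maps into a
component of $A-S$. Thus $\sep(G_\Pc)\le2\sep(A)$, and Corollary~\ref{cor:lp}
gives the first bound. If $A$ excludes a fixed minor, then $e=O(n)$, and
$\sep(A)=O(\sqrt n)$ by Fact~\ref{fact:sep}.
\end{proof}

\end{document}
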